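# Stability Limits of Constant Off-Time Current-Mode Control When Ringing Outlasts the Switching Cycle

Claude

*Autonomous unpublished manuscript*

**Abstract—**Much of the interference in a current sensor is ringing launched by the converter's own switching edges. When it survives into later cycles, it depends on the controller's past decisions. We determine how much of it a constant off-time loop with fixed ramps and first-event triggering can tolerate. If every mode retains at most a fraction $r$ of its amplitude per cycle, the known slope limit for global stability must be multiplied by $1-r$, and this factor is best possible. We then treat one mode, without slope compensation, with the comparator armed for more than one ring period in steady state. Away from low-order resonances, one phase angle decides whether the loss occurs. In one quadrant of phases, the global stability margin stays positive however weak the damping. In the other three it vanishes in proportion to the damping, and we find the exact constant for irrational ratios of ring frequency to switching frequency. In one of these three quadrants, linearization misses the failure entirely. A fixed delay shorter than one ring period moves any phase into the safe quadrant.

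## I. Introduction

Raising the switching frequency of a current-mode converter leaves parasitic ringing less time to decay. Eventually blanking can no longer hide it, and the comparator must work on a ringing ramp.

Cui and Avestruz introduced *control conditioning* for this regime [1], [2]. They model the interference as a function $w$ of the on-time and view the current loop as a Lure system. With rising ramp $m_1$ and compensation slope $m_s$, their criterion for global stability under constant off-time is

$$\sup|w'|<\tfrac12m_1+m_s \tag{1}$$

([1, Theorem 1], [2, Corollary 2]). They also treat the memory of a low-pass filter [2] and coupling through the output voltage [3]. In this model the interference waveform is given in advance.

Ringing that outlasts a cycle is not given in advance. It is a sum of responses to earlier switching edges, whose timing was itself shifted by earlier ringing. This paper asks: *when does a current loop pump the ringing that corrupts its own sensor, and when does it damp it?*

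Theorem 1 gives the sharp replacement for (1). Theorems 2 and 3, the main results, show how the phase of a single mode decides whether the margin collapses as the damping vanishes. Corollary 1 turns this into a conditioning method.

The closest small-signal work is Fang's exact eigenvalue condition for constant on-time converters of any order [4], which covers linearizations like ours but gives no global conclusions. Cecconi *et al.* prove a small-gain theorem for event timing with fading memory [5]. The sufficiency half of our Theorem 1 is also a small-gain argument. Such arguments ignore phase and cannot give a margin independent of damping. A resonator that is pumped or damped by the timing of its own excitation is familiar from the Robinson instability in accelerators [6]. We borrow the describing-function viewpoint [7] and justify it here for all amplitudes, including those at which the sensor output is not monotonic.

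Section II develops the model and the results. Section III concludes, and the appendices contain the longer proofs.

## II. Control Conditioning of Self-Excited Interference

### A. Interference with Memory

As in [1], the inductor current rises with slope $m_1$ and falls with slope $m_2$, both constant. Let $t_n$ be the trigger instants. After each trigger the comparator is disarmed for a time $T_0>0$, which contains the propagation delay, the off-time $T_{\rm off}$, and any blanking. The steady-state period is $T=(1+m_2/m_1)T_{\rm off}$, and we assume $T>T_0$.

Each trigger is followed by two switching edges at fixed delays. A linear parasitic network therefore responds to every trigger in the same way.

**Definition 1.** Interference is *self-excited* if each trigger adds $h(t-t_n)$ to the sensor output, where

$$h(t)=\sum_{k=1}^N\operatorname{Im}\big(c_ke^{s_kt}\big)\quad(t\ge T_0),\qquad s_k=-\sigma_k+j\omega_k,$$

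with $\sigma_k,\omega_k>0$ and $c_k\ne0$. Values of $h$ before $T_0$ never reach an armed comparator.

### B. Dynamical Mapping

Let $x_n$ be the inductor current at $t_n$ minus the constant command. Let $z_{k,n}$ be the phasor of mode $k$ at $t_n$, due to all earlier triggers. At time $t_n+\Delta$, with $\Delta\ge T_0$, the comparator input is

$$y_n(\Delta)=x_n+(m_1+m_s)(\Delta-T)+\sum_k\operatorname{Im}\big[(z_{k,n}+c_k)e^{s_k\Delta}\big],$$

where $m_s\ge0$. First-event triggering with latching gives

$$\begin{aligned}\Delta_n&=\min\{\Delta\ge T_0:\ y_n(\Delta)\ge0\},\\ x_{n+1}&=x_n+m_1(\Delta_n-T),\\ z_{k,n+1}&=(z_{k,n}+c_k)e^{s_k\Delta_n}.\end{aligned}\tag{2}$$

This map on $\mathbb R\times\mathbb C^N$ includes minimum on-time saturation and may be discontinuous. Constant on-time valley control has the same model after reversing signs and exchanging $m_1$ and $m_2$.

The only possible equilibrium is

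$$z_k^*=\frac{c_ke^{s_kT}}{1-e^{s_kT}},\qquad x^*=-\sum_k\operatorname{Im}z_k^*.$$

Define

$$r_k=e^{-\sigma_kT_0},\qquad \Lambda_k=r_k\,|s_k|\,|z_k^*+c_k|.$$

Thus $r_k$ bounds the fraction of mode $k$ that survives a cycle. The sum $\sum\Lambda_k$ bounds the slope of the steady-state interference and corresponds to the left side of (1). If $\sum\Lambda_k<m_1+m_s$, the steady-state sensor output is increasing. The equilibrium then exists, and (2) is smooth near it.

### C. Large-Signal Stability for Any Number of Modes

Theorem 1 recovers (1) when the ringing dies within a cycle. It also shows that no positive slope limit is valid for all damping, whatever the fixed compensation slope.

**Theorem 1.** *The loop (2) is globally asymptotically stable if*

$$\sum_k\frac{\Lambda_k}{1-r_k}<\frac{m_1}2+m_s. \tag{3}$$

*Conversely, given $m_1$, $m_s$, $r\in(0,1)$ and $\Lambda>(1-r)(m_1/2+m_s)$, there is a one-mode loop with $r_1=r$ and $\Lambda_1\le\Lambda$ whose equilibrium is unstable.*

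*Proof.* Let tildes denote deviations from equilibrium, and put $\delta_n=\Delta_n-T$. From (2),

$$\tilde z_{k,n+1}=\tilde z_{k,n}e^{s_k\Delta_n}+(z_k^*+c_k)(e^{s_k\Delta_n}-e^{s_kT}),$$

and hence

$$|\tilde z_{k,n+1}|\le r_k|\tilde z_{k,n}|+\Lambda_k|\delta_n|. \tag{4}$$

We also have $y_n(\Delta_n)=\tilde x_n+(m_1+m_s)\delta_n+\sum_k\operatorname{Im}\tilde z_{k,n+1}$. This is zero unless $\Delta_n=T_0$, in which case it is nonnegative and $\delta_n<0$. So $\delta_ny_n(\Delta_n)\le0$, which gives

$$\frac{\tilde x_{n+1}^2-\tilde x_n^2}{2m_1}\le-\Big(\frac{m_1}2+m_s\Big)\delta_n^2+|\delta_n|\sum_k|\tilde z_{k,n+1}|.$$

For one mode, write (4) as $a'\le ra+(1-r)b$, with $b=\Lambda|\delta_n|/(1-r)$. Then $a'b\le b^2+\frac r2(a^2-b^2)$ and $a'^2-a^2\le(1-r)(b^2-a^2)$. Combining these gives

$$a'|\delta_n|+\frac r{2\Lambda}(a'^2-a^2)\le\frac{\Lambda}{1-r}\,\delta_n^2 .$$

Therefore

$$V=\frac{\tilde x^2}{2m_1}+\sum_k\frac{r_k|\tilde z_k|^2}{2\Lambda_k}$$

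falls in each cycle by at least $\delta_n^2$ times the gap in (3). This proves Lyapunov stability and $\delta_n\to0$. By (4), $\tilde z_{k,n}\to0$. Eventually $y_n(\Delta_n)=0$, so $\tilde x_n\to0$.

For the converse, take $\omega T$ to be an odd multiple of $\pi$, so that $e^{sT}=-p$ with $p=e^{-\sigma T}$. Choose $\Lambda_1\le\Lambda$ strictly between $(1-r)(m_1/2+m_s)$ and $m_1+m_s$. Choose $c$ so that $sz^*=-jL$, where $L=\Lambda_1p/r$. With $e_n=\operatorname{Im}\tilde z_n$, the linearization is

$$\tilde x_{n+1}=\tilde x_n+m_1\delta_n,\qquad e_{n+1}=-pe_n-L\delta_n,\qquad \tilde x_n+(m_1+m_s)\delta_n+e_{n+1}=0.$$

It has an eigenvalue at every root of

$$\frac{m_1}{\mu-1}+m_1+m_s-\frac{L\mu}{\mu+p}=0 .$$

The left side tends to $m_1+m_s-L>0$ as $\mu\to-\infty$. At $\mu=-1$ it equals $m_1/2+m_s-L/(1-p)$, which is negative when $T$ is close enough to $T_0$. There is then a root below $-1$. ∎

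For example, a mode with quality factor $\omega/2\sigma=30$ that rings 2.5 times during $T_0$ has $r\approx0.77$. Without compensation, its worst-case slope limit is about $0.115\,m_1$ instead of $0.5\,m_1$.

The model in [1] does allow the waveform to vary between cycles, and treats part of that variation as a feedthrough. Here the feedthrough is caused by earlier timing errors, so it closes a second loop.

### D. First-Event Triggering of a Single Mode

From now on there is one mode. Measure time in units of $1/\omega$ and current in units of $m_1/\omega$, and put

$$\eta=\sigma/\omega,\qquad s=-\eta+j,\qquad \theta=\omega T,\qquad\theta_0=\omega T_0,\qquad c=-\epsilon e^{j\alpha}.$$

Then $h(t)=-\epsilon e^{-\eta t}\sin(t+\alpha)$. We call $\epsilon>0$ the *strength* and $\alpha$ the *phase* of the ringing. We assume

$$m_s=0,\qquad\theta-\theta_0>2\pi,\qquad\sin\theta\ne0. \tag{5}$$

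In steady state the comparator is thus armed for more than one ring period. The ring frequency is not a multiple of half the switching frequency.

For an undamped ringing of amplitude $\rho$, the sensor output is, up to a constant,

$$K_\rho(\varphi)=\varphi+\rho\sin\varphi .$$

A first-event trigger can fire only where this function attains its running maximum.

**Definition 2.** A phase $\varphi$ is a *record* for $\rho$ if $K_\rho(\varphi')\le K_\rho(\varphi)$ for all $\varphi'\le\varphi$. Its *level* is $K_\rho(\varphi)$. Let $\Phi_\rho(M)$ be the least record of level $M$. The *describing function* of the trigger is

$$C(\rho)+jS(\rho)=\frac1{2\pi}\int_0^{2\pi}e^{j\Phi_\rho(M)}\,dM .$$

For $\rho\le1$, every phase is a record and $C+jS=\rho/2$. For $\rho>1$, the records modulo $2\pi$ fill an arc $[\varphi_-,\varphi_+]$. Here $\varphi_+=\arccos(-1/\rho)$, and $\varphi_-\in(-\varphi_+,\varphi_+)$ solves $K_\rho(\varphi_-)=K_\rho(\varphi_+)-2\pi$. Hence

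$$C+jS=\frac1{2\pi}\int_{\varphi_-}^{\varphi_+}e^{j\varphi}(1+\rho\cos\varphi)\,d\varphi .$$

Finally, define

$$P(\rho)=C(\rho)\cos\alpha+S(\rho)\sin\alpha,\qquad\Gamma(\alpha)=\sup_{\rho>0}\frac{-P(\rho)}\rho .$$

### E. The Phase Predicts Stability

The *global margin* $\epsilon_g(\eta)$ is the supremum of all $E$ such that the equilibrium exists and is globally asymptotically stable for every $\epsilon<E$. The *local margin* $\epsilon_\ell(\eta)$ is defined likewise with local asymptotic stability. Phases are taken modulo $2\pi$.

**Theorem 2.** *Fix $\theta$, $\theta_0$ and $\alpha$, and assume (5).*

*(a) Suppose $0\le\alpha<\pi/2$, and $\theta/2\pi$ is not a fraction with denominator at most $\frac{64}3\tan\alpha$. Then $\inf_{\eta>0}\epsilon_g(\eta)>0$.*

*(b) If $\alpha\notin[0,\pi/2]$, then $\epsilon_g(\eta)/\eta$ stays between two positive constants as $\eta\to0$.*

*(c) If $\cos\alpha>0$, then $\inf_{\eta>0}\epsilon_\ell(\eta)>0$. If $\cos\alpha<0$, then $\epsilon_\ell(\eta)\sim2\theta\eta/|\cos\alpha|$ as $\eta\to0$.*

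*(d) If $\sin\alpha<0$, there are $A,\epsilon_0>0$ with the following property. Whenever $A\eta\le\epsilon\le\epsilon_0$, some trajectory has $|z_n|\ge1$ for all $n$, and its peak current does not converge.*

Part (a) allows arbitrarily large initial ringing. For $0\le\alpha\le8^\circ$, it excludes no frequencies beyond those in (5). For $-\pi/2<\alpha<0$, parts (c) and (d) give a sustained oscillation that coexists with a stable equilibrium.

The next theorem identifies the constant in (b).

**Theorem 3.** *Assume (5), with $\theta/2\pi$ irrational and $\alpha\notin[0,\pi/2]$. Then $0<\Gamma(\alpha)<\infty$, and*

$$\epsilon_g(\eta)\sim\frac{\theta\eta}{\Gamma(\alpha)}=\frac{\sigma T}{\Gamma(\alpha)}\qquad(\eta\to0).$$

Both theorems are proven in Appendix C. Table I summarizes them. Its second row uses Lemma 1, which gives $\Gamma=|\cos\alpha|/2$ there.

**Table I. Margins as $\eta\to0$, under (5) with $\theta/2\pi$ irrational**

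| Phase | Local margin | Global margin |
|---|---|---|
| $0\le\alpha<\pi/2$ | bounded away from 0 | bounded away from 0 |
| $\pi/2<\alpha\le\pi$ | $2\sigma T/\lvert\cos\alpha\rvert$ | $2\sigma T/\lvert\cos\alpha\rvert$ |
| $\pi<\alpha<3\pi/2$ | $2\sigma T/\lvert\cos\alpha\rvert$ | $\sigma T/\Gamma(\alpha)$ |
| $3\pi/2<\alpha<2\pi$ | bounded away from 0 | $\sigma T/\Gamma(\alpha)$ |

The quadrant has a simple explanation. A trigger at phase $\varphi$ changes the ringing amplitude by about $-\epsilon\cos(\varphi-\alpha)$. Small ringing attracts triggers toward its rising zero crossings, $\varphi=0$, and is damped if $\cos\alpha>0$. Large ringing confines them to its crests, $\varphi=\pi/2$, and is damped if $\sin\alpha>0$. Global stability needs damping at both ends. Since $C$ and $S$ are nonnegative, no intermediate amplitude imposes a further condition on average.

### F. Delay Conditioning

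The designer can change the phase by inserting a fixed delay $t_d$ between the latch and the gate drive. This pure delay differs from the integrating overdrive delay of [2]. It adds the constant $m_1t_d$ to the peak current and leaves the interference-free loop deadbeat.

**Corollary 1.** *Fix $\theta,\theta_0,\alpha$. Assume (5) and $\theta-\theta_0>4\pi$. There are a delay $t_d<2\pi/\omega$ and an $\epsilon_0>0$ such that the delayed loop is globally asymptotically stable for all $\epsilon<\epsilon_0$ and $0<\eta\le1$.*

*Proof.* The delay replaces $h(t)$ by $h(t-t_d)$. It leaves $\theta$ unchanged, increases $\theta_0$ by $\omega t_d$, multiplies $\epsilon$ by $e^{\sigma t_d}\le e^{2\pi}$, and replaces $\alpha$ by $\alpha-\omega t_d$. Choose $\omega t_d\in[0,2\pi)$ congruent to $\alpha$, and apply Theorem 2(a) with phase zero. ∎

## III. Conclusion

Self-excited ringing reduces the worst-case slope limit by exactly the factor $1-r$. For one mode under (5), the phase determines whether the margin collapses with the damping, and a short delay can prevent the collapse.

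The positive margin in Theorem 2(a) is not computed explicitly. We do not claim that its resonance exclusions are all necessary, and the phase $\alpha=\pi/2$ is undecided. Phase criteria for several modes, slope compensation, and fixed-frequency control remain open. The results concern model (2) and have not been tested in hardware.

## Appendix A: Properties of Records

The function $\Phi_\rho$ is increasing, and $\Phi_\rho(M+2\pi)=\Phi_\rho(M)+2\pi$. Each level has a unique record, except for one level modulo $2\pi$ when $\rho>1$. At that level the two records are the one-sided limits of $\Phi_\rho$. Being a record is a closed condition on $(\rho,\varphi)$, so $C$ and $S$ are continuous by dominated convergence.

For $\rho\ge1$, put $M_+(\rho)=K_\rho(\varphi_+)$. Then $M_+\ge\pi$ and $dM_+/d\rho=\sin\varphi_+\in[0,1]$. Define the continuous $2\pi$-periodic function $\chi(d)=\cos\Phi_1(\pi-d)$.

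**Lemma 1.** *A record $\varphi$ of level $M$ satisfies*

$$\sin\varphi\ge1-2\pi/\rho, \tag{6}$$

$$\rho\cos\varphi\ge\chi\big(M_+(\rho)-M\big)\qquad(\rho\ge1). \tag{7}$$

*Moreover, $0<C\le\rho/2$, $S\ge0$, and $C+jS\to j$ as $\rho\to\infty$.*

*Proof.* Comparing $\varphi$ with the last preceding phase congruent to $\pi/2$ gives (6). The limit of $C+jS$ follows.

For (7), reduce $\varphi$ to $[-\varphi_+,\varphi_+]$. Its level is then $M_+-d$ with $0\le d\le2\pi$. Put

$$H_\rho(v)=\int_{-1}^v\frac{1+y}{\sqrt{\rho^2-y^2}}\,dy .$$

Substituting $y=\rho\cos\varphi'$ gives $H_\rho(\rho\cos\varphi)=M_+-K_\rho(|\varphi|)$. This equals $d$ or $2M_+-d$, so it is at least $\min(d,2\pi-d)=H_1(\chi(d))$. On $[-1,1]$ we have $H_\rho\le H_1$, and $H_1$ is strictly increasing. This proves (7).

Averaging (7) gives $\rho C\ge1/2$ for $\rho\ge1$. Integrating over one period of records gives

$$2\pi\rho C=\int(K_\rho')^2\,d\varphi-2\pi\le\pi\rho^2 .$$

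Finally, let $\bar K$ be the running maximum of $K_\rho$. Since $\bar K-\varphi$ is periodic, integration over one period gives

$$2\pi\rho S=\int(\bar K-\varphi)\,d\bar K=\int(\bar K-\varphi)\,d\varphi\ge\int\rho\sin\varphi\,d\varphi=0 .\qquad∎$$

A *$q$-block of radius $\rho$* is a list $\varphi_0,\dots,\varphi_{q-1}$ of records for $\rho$ with levels $M_l\equiv M_0+l\theta\pmod{2\pi}$.

**Lemma 2.** *(i) If $\theta/2\pi$ is irrational, then $q^{-1}\sum e^{j\varphi_l}-(C+jS)\to0$ as $q\to\infty$, uniformly over all blocks and radii.*

*(ii) If $\theta/2\pi$ has reduced denominator $q\ge3$, then every $q$-block satisfies*

$$\sum\cos\varphi_l\ge\tfrac{3q}{16}\min(\rho,\rho^{-1}),\qquad\sum\sin\varphi_l\ge-4\min(\rho,\rho^{-1}).$$

*Proof.* (i) Koksma's inequality bounds the difference between a sample mean and the integral over $[0,1]$ by the variation of the function times the star discrepancy of the sample [8, Ch. 2, Theorem 5.1]. Both $\cos\Phi_\rho$ and $\sin\Phi_\rho$ have variation at most 4 per period, with either choice at the jump. The discrepancy of the points $l\theta/2\pi$ modulo 1 tends to zero.

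(ii) The levels are equally spaced modulo $2\pi$. Hence $\sum e^{jM_l}=0$ and $\sum\sin^2M_l=q/2$.

Let $\rho\le1$, and by symmetry take $0\le\varphi\le M\le\pi$. Then $M-\varphi=\rho\sin\varphi$ and $\sin M\le2\sin\varphi$. Concavity of the sine gives

$$\cos\varphi-\cos M\ge\tfrac12(M-\varphi)(\sin\varphi+\sin M)\ge\tfrac38\rho\sin^2M .$$

Summing proves the cosine bound.

Next, $g(M)=\sin\Phi_\rho(M)-\sin M$ has mean zero. Its derivative with respect to $\varphi$ is at most $\rho(|\sin\varphi|+|\cos\varphi|)$ in modulus, so its variation per period is at most $8\rho$. Thus $\sum_lg(M+2\pi l/q)$ has mean zero and variation at most $8\rho$ over its period $2\pi/q$. Its modulus is therefore at most $4\rho$.

For $\rho>1$, the cosine bound follows from (7) and the case $\rho=1$. For $0<u<2\pi/q$, monotonicity of $\Phi_\rho$ gives

$$\rho\sin\Phi_\rho(M_l+u)\le\rho\sin\varphi_l+u .$$

Averaging over $u$ and summing over $l$ yields $0\le q\rho S\le\rho\sum\sin\varphi_l+\pi$. ∎

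## Appendix B: Reduction of the Dynamical Mapping

Assume (5), and write $z_n=\rho_ne^{j\varphi_n}$. Since $|1-e^{s\theta}|\ge|\sin\theta|$, we have $z^*=O(\epsilon)$ and $\Lambda_1=O(\epsilon)$ uniformly in $\eta$. So the equilibrium exists for small $\epsilon$. Theorem 1 gives

$$\epsilon_g(\eta)\ge\frac{\theta_0|\sin\theta|}2\cdot\frac\eta{1+\eta}. \tag{8}$$

Call a state *regular* if $\eta\rho_n\le\epsilon/\theta_0$, $x_n=-\operatorname{Im}z_n$, and $\varphi_n$ is a record for $\rho_n$. Fix a multiple $B$ of $2\pi$ with $B>\theta+1$.

**Lemma 3.** *For all sufficiently small $\epsilon$, uniformly in $\eta>0$, every trajectory eventually becomes regular. Regular states remain regular and satisfy $\Delta_n\le B$ and $\rho_{n+1}-\rho_n=O(\epsilon)$.*

*Proof.* We have $\rho_{n+1}\le(\rho_n+\epsilon)e^{-\eta\theta_0}$. Hence the bound $\eta\rho_n\le\epsilon/\theta_0$ eventually holds and is then preserved. Also $x_n+\operatorname{Im}z_n=y_{n-1}(\Delta_{n-1})\ge0$ for $n\ge1$. Assume both facts from now on.

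Put $\gamma=(\theta-\theta_0-2\pi)/2$, and take $\epsilon$ so small that $\epsilon(1+B/\theta_0)\le\min(1,\gamma)$. For $0\le t\le B$,

$$|(z_n+c)e^{-\eta t}-z_n|\le\epsilon+\eta\rho_nB\le\epsilon(1+B/\theta_0). \tag{9}$$

Thus $y_n(B)\ge B-\theta-1>0$, so $\Delta_n\le B$. The bound on $\rho_{n+1}-\rho_n$ follows from (9).

Define

$$D_n=x_n+\max_{u\le0}\big\{u+\operatorname{Im}(z_ne^{ju})\big\}\ge0 .$$

The state is regular exactly when $D_n=0$. By (2), $D_{n+1}$ is the maximum over $\Delta\le\Delta_n$ of

$$f(\Delta)=x_n+\Delta-\theta+e^{-\eta\Delta_n}\operatorname{Im}\big[(z_n+c)e^{j\Delta}\big].$$

Let $\Delta$ be a maximizer. There are three cases.

1. If $\Delta=\Delta_n>\theta_0$, then $f(\Delta)=y_n(\Delta_n)=0$.
2. If $\theta_0<\Delta<\Delta_n$, then $f''(\Delta)\le0$, so the sinusoidal term is nonnegative. Hence $f(\Delta)\le y_n(\Delta)<0$.
3. If $\Delta\le\theta_0$, choose $u\le0$ with $u\equiv\Delta\pmod{2\pi}$ and $\Delta-u\le\theta_0+2\pi$. By (9), $f(\Delta)\le D_n+\theta_0+2\pi-\theta+\gamma=D_n-\gamma$.

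Therefore $D_{n+1}\le\max(0,D_n-\gamma)$. ∎

Along a regular trajectory, the level is $M_n=\varphi_n-x_n$. For $z_n\ne0$, (2) gives the exact relations

$$M_{n+1}\equiv M_n+\theta+\arg(1+c/z_n)\pmod{2\pi}, \tag{10}$$

$$\rho_{n+1}^2=e^{-2\eta\Delta_n}\big(\rho_n^2-2\epsilon\rho_n\cos(\varphi_n-\alpha)+\epsilon^2\big). \tag{11}$$

The trigger time has cancelled from (10). This allows averaging even though the trigger is discontinuous.

**Lemma 4.** *Fix $q$ and $0<\rho_1<\rho_2$. As $\epsilon+\eta\to0$, uniformly over regular states with $\rho_n\in[\rho_1,\rho_2]$,*

$$\rho_{n+q}-\rho_n=-\epsilon\sum_{l<q}\cos(\varphi_{n+l}-\alpha)-\eta\rho_n\sum_{l<q}\Delta_{n+l}+O\big((\epsilon+\eta)^2\big).$$

*Moreover, $(\rho_n;\varphi_n,\dots,\varphi_{n+q-1})$ is within $o(1)$ of a $q$-block with radius in $[\rho_1,\rho_2]$, with phases taken modulo $2\pi$.*

*Proof.* The expansion follows from (11) and Lemma 3. We also have $\rho_{n+l}=\rho_n+O(\epsilon)$ and, by (10), $M_{n+l}\equiv M_n+l\theta+O(\epsilon)$. Since being a record is a closed condition, every limit of such tuples as $\epsilon+\eta\to0$ is a block. Compactness gives the last claim. ∎

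**Lemma 5.** *There is a function $U$ of the state such that, for regular states with $\nu_n=\epsilon+\eta+\rho_n$ sufficiently small,*

$$\tfrac14|z_n-z^*|^2\le U_n\le4|z_n-z^*|^2,$$

$$U_{n+1}=e^{-2\eta\theta}\big(1-\epsilon\cos\alpha+O(\epsilon\nu_n)\big)U_n. \tag{12}$$

*Proof.* Put $\zeta=z_n-z^*$, $u=x_n-x^*=-\operatorname{Im}\zeta$, and $Y_n=z_ne^{-su}-z^*$. Then $Y_n=\zeta+O(\rho_n|\zeta|)$. From (2),

$$Y_{n+1}=e^{s\theta}(Y_n+E),\qquad E=c(e^{-su}-1)=\tfrac c2(Y_n-\bar Y_n)+O(\epsilon\nu_n|Y_n|).$$

Hence

$$|Y_n+E|^2=(1+\operatorname{Re}c)|Y_n|^2-\operatorname{Re}(\bar cY_n^2)+O(\epsilon\nu_n|Y_n|^2).$$

Let $\beta=\bar c/(e^{2j\theta}-1)=O(\epsilon)$, and define $U=|Y|^2+\operatorname{Re}(\beta Y^2)$. The identity $\beta e^{2j\theta}-\bar c=\beta$ cancels the term $\operatorname{Re}(\bar cY_n^2)$ in $U_{n+1}$. Since $\operatorname{Re}c=-\epsilon\cos\alpha$, this gives (12). ∎

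Near the equilibrium, (2) is smooth and produces regular states in one step, because $|z^*|<1$ and $\eta|z^*|<\epsilon/\theta$. Lemma 5 therefore has two consequences for small $\epsilon+\eta$.

*Capture.* Fix a small $\rho_0$. Suppose the factor in (12) is at most some $\lambda<1$ whenever $\rho_n\le\rho_0$. Then the equilibrium is locally asymptotically stable and attracts every regular state with $\rho_n\le\rho_0/20$. Indeed, we may assume $|z^*|\le\rho_0/20$. While $\rho\le\rho_0$, Lemma 5 gives $|z-z^*|\le0.4\rho_0$, so $\rho\le0.45\rho_0$. A step of size $O(\epsilon)$ cannot leave the region.

*Repulsion.* If the factor is at least some $\lambda>1$ near the equilibrium, then the equilibrium is unstable.

## Appendix C: Proofs of Theorems 2 and 3

*Proof of Theorem 2(c).* Let $\cos\alpha>0$ and let $\epsilon$ be small. By (8), only the range $\eta=O(\epsilon)$ needs attention. For a small fixed $\rho_0$, the factor in (12) is at most $1-\frac12\epsilon\cos\alpha$, so capture applies.

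If $\cos\alpha<0$, the logarithm of the factor is $-2\eta\theta+\epsilon|\cos\alpha|(1+O(\nu_n))$. Fix $\xi\in(0,1)$, and let $\eta$ be small. Capture applies for all $\epsilon\le(1-\xi)2\theta\eta/|\cos\alpha|$. Repulsion applies at $\epsilon=(1+\xi)2\theta\eta/|\cos\alpha|$. ∎

*Proof of Theorem 2(a).* Again we may assume $\eta=O(\epsilon)$, and capture applies as above. Put $\rho_1=\rho_0/20$ and $\rho_2=2\pi+1$. We choose $q$ so that:

1. every $q$-block with radius in $[\rho_1,\rho_2]$ has $\sum\cos(\varphi_l-\alpha)\ge a$, for some fixed $a>0$;
2. $\sum_{l<q}\chi(d-l\theta)\ge3q/16$ for every $d$.

The second sum is the cosine sum of a block of radius 1. If $\theta/2\pi$ is rational, take its reduced denominator, which is at least 3 by (5). Both properties follow from Lemma 2(ii), because $\frac{3q}{16}\cos\alpha>4\sin\alpha$. If it is irrational, take $q$ large. Both properties follow from Lemma 2(i), because $P$ is continuous and positive and $C(1)=1/2$.

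By Lemma 3, it suffices to consider regular trajectories. If $\rho_n\in[\rho_1,\rho_2]$, Lemma 4 gives $\rho_{n+q}\le\rho_n-a\epsilon/2$ for small $\epsilon$.

If $\rho_n>\rho_2$, the amplitude exceeds $2\pi$ during the next $q$ cycles. Put $d_n=M_+(\rho_n)-M_n$. By (6) and (7),

$$\rho_{n+l}\cos(\varphi_{n+l}-\alpha)\ge\chi(d_{n+l})\cos\alpha .$$

By (10), Lemma 3, and the Lipschitz bound on $M_+$, we have $d_{n+l}\equiv d_n-l\theta+O(\epsilon)$, uniformly in $\rho_n$. Uniform continuity of $\chi$ and (11) now give

$$\rho_{n+q}^2\le\rho_n^2-2\epsilon\cos\alpha\,\big(\tfrac{3q}{16}-o(1)\big)+q\epsilon^2 .$$

In both ranges, $\rho^2$ falls by a fixed positive amount over $q$ cycles. The trajectory therefore reaches $\rho<\rho_1$ and is captured. ∎

*Proof of Theorem 2(d) and (b).* Let $\sin\alpha<0$. By (6), there is $\rho_b\ge1$ such that every record for $\rho\ge\rho_b$ has $\cos(\varphi-\alpha)\le\frac12\sin\alpha$. For small $\epsilon$, a regular state with $\rho_n\in[\rho_b,\rho_b+1]$ satisfies

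$$\rho_{n+1}\ge\big(\rho_n+\tfrac12\epsilon|\sin\alpha|\big)e^{-\eta B}\ge\rho_n+\tfrac12\epsilon|\sin\alpha|-\eta B(\rho_b+2).$$

Take $A=2B(\rho_b+2)/|\sin\alpha|$ and $\epsilon\ge A\eta$. Then $\rho_{n+1}\ge\rho_n$ in this interval. Regular states with $\rho=\rho_b$ exist, since $A\ge\theta_0\rho_b$. Steps have size $O(\epsilon)$, so their trajectories keep $\rho_n\ge\rho_b$ forever.

If $x_n$ converged, then $\Delta_n\to\theta$, and (4) would give $z_n\to z^*$. This is impossible because $z^*=O(\epsilon)$, which proves (d).

In (b), the lower bound is (8). The upper bound follows from (c) if $\cos\alpha<0$, and from (d) if $\sin\alpha<0$. ∎

*Proof of Theorem 3.* We have $|P|\le1$, and $P=\frac\rho2\cos\alpha$ for $\rho\le1$. Thus $-\frac12\cos\alpha\le\Gamma\le1$. Also $P\to\sin\alpha$ as $\rho\to\infty$. Since $\cos\alpha<0$ or $\sin\alpha<0$, it follows that $\Gamma>0$.

On a regular trajectory, $\sum_{l<q}\Delta_{n+l}=q\theta+x_{n+q}-x_n$ and $|x_n|\le\rho_n$. Given $[\rho_1,\rho_2]$ and $\tau>0$, Lemmas 2(i) and 4 therefore provide a $q$ such that, for small $\epsilon+\eta$,

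$$\Big|\frac{\rho_{n+q}-\rho_n}q+\epsilon P(\rho_n)+\eta\theta\rho_n\Big|\le\tau(\epsilon+\eta)\qquad(\rho_1\le\rho_n\le\rho_2). \tag{13}$$

Fix $\xi\in(0,1)$, and let $\eta$ be small.

First suppose $\epsilon\Gamma\le(1-\xi)\theta\eta$. The logarithm of the factor in (12) is at most $-2\xi\theta\eta+O(\eta\nu_n)$. So capture applies with a $\rho_0$ independent of $\epsilon$ and $\eta$. Put $\rho_1=\rho_0/20$ and $\rho_2=\theta/(\Gamma\theta_0)$. All regular states have $\rho\le\rho_2$. On $[\rho_1,\rho_2]$,

$$-\epsilon P(\rho)-\eta\theta\rho\le-\xi\theta\eta\rho_1 .$$

With $\tau$ small, (13) drives every regular trajectory below $\rho_1$. By Lemma 3, the loop is globally asymptotically stable.

Now suppose $\epsilon\Gamma=(1+\xi)\theta\eta$. By continuity, there is an interval $[\rho_1,\rho_2]$ on which $-\epsilon P(\rho)-\eta\theta\rho\ge a\eta$, with $a>0$ independent of $\eta$. With $\tau$ small, (13) gives $\rho_{n+q}>\rho_n$ there. Regular states with $\rho=\rho_1$ exist, because $\eta\theta\rho_1<\epsilon|P(\rho_1)|\le\epsilon$. Over $q$ cycles the amplitude moves by $O(q\epsilon)<\rho_2-\rho_1$. A trajectory from such a state therefore has $\rho\ge\rho_1$ at every $q$th cycle and does not converge to $z^*=O(\epsilon)$.

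Since $\xi$ is arbitrary, $\epsilon_g\sim\theta\eta/\Gamma$. ∎
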